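# Testing d-Separation by Regression Residuals in Every Linear Structural Equation Model

Claude

*Autonomous unpublished manuscript*

We study when the sample residuals of two variables $x$ and $y$, regressed on a set $Z$ of $k$ variables, give a valid test that $Z$ d-separates $x$ and $y$. The data are $n$ independent observations from a linear structural equation model. The model may have feedback and any number of hidden variables, and nothing is assumed about its noise distributions.

We prove that Fisher's partial correlation test is uniformly valid over this whole class, for all $k\le(1-\varepsilon)n$, if it may reject only when two observable checks succeed. The hat matrix must be entrywise close to a multiple of the identity, and no standardized residual may be large. The size then exceeds the nominal level by at most $Cn^{-c}$, with constants that do not depend on the model. Consequently there is a test of d-separation that has level $\alpha$ at every sample size and asymptotically loses no power against the optimal unbiased test for Gaussian data.

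Two negative results complement this. Without the first check, the size can tend to one even when $x$ and $y$ lie in different components of the graph. If d-separation is replaced by conditional independence as the null hypothesis, no valid test has nontrivial power against models with densities.

CCS Concepts: • **Mathematics of computing → Causal networks**; **Hypothesis testing and confidence interval computation**

Additional Key Words and Phrases: Causal discovery, d-separation, independent residuals, partial correlation, Stein's method

## 1 INTRODUCTION

Constraint-based causal discovery repeatedly asks whether a set $Z$ d-separates two variables $x$ and $y$. The question is usually passed to a test of conditional independence (CI), and such tests deteriorate as $Z$ grows. Without assumptions on the distribution, CI cannot be tested at all [19].

Zhang, Zhou, Guan, and Huan [24] proposed a way around this difficulty for linear structural equation models (SEMs). They related CI, under faithfulness, to independence of the two regression residuals. Their method, ReCIT, fits two least squares regressions and applies one unconditional test. A distinctive feature of their result is that neither residual has to be independent of $Z$. Part of $Z$ may remain entangled with one residual, and part with the other.

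That result concerns population residuals, whereas the test uses fitted ones. The difference matters most when $Z$ is large, which is the case that motivates the method. We show that it can destroy validity. With $|Z|\approx n/10$, fitted residuals can have correlation bounded away from zero although no path joins $x$ to $y$ (Theorem 2).

Our main result is that every such failure can be detected from the data. Let $H$ be the hat matrix of $(1,Z)$, let $\hat\rho$ be the correlation of the fitted residuals, and put $k=|Z|$. We say that the *guard* holds if all entries of $H-\frac{k+1}{n}I$ are $O(n^{-0.45})$ and all standardized residuals are $O(n^{0.002})$. Theorem 1 states that, whenever $Z$ d-separates $x$ and $y$ in a linear SEM and $k\le(1-\varepsilon)n$,

$$P\big(\text{the guard holds and }\sqrt{n-k-1}\,|\hat\rho|\ge z\big)\le P(|N|\ge z)+Cn^{-0.003},$$

where $N$ is standard normal. No moments, densities, symmetry, sparsity, acyclicity, causal sufficiency, or faithfulness are assumed.

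For well-behaved noise, the guard holds with probability tending to one (Theorem 3). Protection against every linear SEM therefore costs no asymptotic power, even when $Z$ uses up most of the degrees of freedom.

Section 2 discusses earlier work, and Section 3 proves the main theorem. Section 4 applies it to causal graphs and causal effects. Section 5 examines the necessity and the cost of the guard. Section 6 concludes.

## 2 RELATED WORK

In Reference [10], Fisher found the law of $\hat\rho$ for Gaussian data. In fixed dimension, normal-theory inference often remains asymptotically correct when latent components are independent and have finite variances [2]. Recent work controls false discoveries in linear Gaussian SEMs [12] and examines the robustness of the regression $F$-test [23]. The generalised covariance measure [19] also uses residuals, but needs the regression errors of estimation to vanish sufficiently fast. Least squares does not achieve this when $k$ is proportional to $n$.

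The closest finite-sample results are permutation tests for a regression coefficient. Reference [15] requires roughly $k\le\alpha n$. References [11, 22] reach $k<n/2$, and Reference [16] develops these constructions further. They allow a fixed design, whereas we use independent, identically distributed observations. Their guarantees, however, rest on one regression error being exchangeable, or nearly so, given the design.

This does not follow from d-separation. Consider the graph

$$z_1\leftarrow c_1\to x,\qquad z_2\leftarrow c_2\to y,\qquad z_1\to y,\qquad z_2\to x,$$

with $c_1,c_2$ hidden and non-Gaussian. The only observed separator is $\{z_1,z_2\}$, and both residuals depend on it. Their conditional means given $Z$ are in general nonzero, so the many-covariate theory of Reference [6] does not apply either.

For observations with independent coordinates and finite moments, random matrix theory supplies limit laws for forms in the sample covariance [3]. Leverage heterogeneity and the biases caused by random radii are studied in References [1, 8]. In these works regularity is a hypothesis on the population. Here it must be inferred from the same sample that is being tested.

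Our proof uses Stein's method [7] and standard deletion formulas. Lemma 4 counts exceptional observations by exchangeability, as in the analysis of the jackknife+ [5], and uses the simplest case of the sunflower argument [9]. Lemma 1 is a linear-algebraic form of the factorization behind the global Markov property [13, 20].

## 3 TESTING d-SEPARATION BY GUARDED RESIDUALS

A *linear SEM* is a finite system $v=\mathbf Bv+s$, where $I-\mathbf B$ is invertible and the noises $s_i$ are independent with arbitrary laws. Its graph has an edge $j\to i$ when $\mathbf B_{ij}\ne0$. We observe $n$ independent copies, called *rows*, of a subvector $w=(x,y,Z)\in\mathbb R^{k+2}$. We first recall two known results.

**Moralization criterion [13, 20].** Keep only $x,y,Z$ and their ancestors, together with the equations of these variables. Join two variables if they occur in a common equation. Then $Z$ d-separates $x$ and $y$ if and only if it separates them in this undirected graph.

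**Stein's equation [7, Lemma 2.4].** If $h$ is 1-Lipschitz, then $F'(v)-vF(v)=h(v)-\mathbb Eh(N)$ has a solution for which $|F|$, $|F'|$, and the Lipschitz constant of $F'$ are at most 2. Differentiating the equation also gives $|vF'(v)|\le5$.

The graph enters our argument only through the following property.

**Definition.** The vector $w$ is *split* if $w=a+b$, where $a$ and $b$ are independent and $a=(x,0,0)+\Gamma Z$ for some fixed matrix $\Gamma$.

**Lemma 1.** *If $Z$ d-separates $x$ and $y$ in a linear SEM, then $w$ is split.*

*Proof.* Restrict the system to $x,y,Z$ and their ancestors. The restriction $R$ of $I-\mathbf B$ is invertible by block triangularity. By the moralization criterion, the variables outside $Z$ fall into two classes, $V_1\ni x$ and $V_2\ni y$, such that no equation involves both.

Let $\Pi$ be the coordinate projection onto the equations that involve $V_1$, and put $P=R^{-1}\Pi R$. Then $P$ fixes the coordinate vectors of $V_1$ and annihilates those of $V_2$. Hence the $(x,y,Z)$-part $a$ of $Pv$ has the required form. Finally, $Pv=R^{-1}\Pi s$ and $v-Pv=R^{-1}(I-\Pi)s$ are independent. □

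When variances are finite, the population least squares residual of $x$ is a function of $a$, and that of $y$ is a function of $b$. This recovers the independence of residuals used in Reference [24]. The tester knows neither $\Gamma$ nor the decomposition of any row.

Regress $x$ and $y$ on $\bar z=(1,Z)$, with hat matrix $H$. Scale each residual vector to have sum of squares $n$, and write $r_i=(r_i^x,r_i^y)$ for the scaled residuals of row $i$. Put

$$\gamma=\frac{k+1}{n},\qquad \kappa=1-\gamma,\qquad \hat\rho=\frac1n\sum_i r_i^xr_i^y,\qquad W=\sqrt{\kappa n}\,\hat\rho .$$

Fix $L\ge1$. The *guard* is the event that the design has full column rank, both residual vectors are nonzero, and

$$\max_{i,j}|H_{ij}-\gamma\delta_{ij}|\le t:=Ln^{-0.45},\qquad \max_i|r_i|_\infty\le u:=Ln^{0.002}.\tag{1}$$

**Theorem 1.** *For every $\varepsilon>0$ and $L\ge1$ there is a constant $C$ with the following property. If $w$ is split, $k\le(1-\varepsilon)n$, and $J$ is a half-line or a union of two half-lines, then*

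$$P(\text{the guard holds and }W\in J)\le P(N\in J)+Cn^{-0.003}.$$

*In particular, this holds in every linear SEM in which $Z$ d-separates $x$ and $y$.*

The proof needs five more lemmas. Constants depend only on $\varepsilon$ and $L$. We may assume that $n$ is large, so that $\kappa\ge\varepsilon/2$.

We consider samples $S$ with between $n-6$ and $n+6$ rows, keeping $n,\gamma,\kappa$ fixed. Write

$$G_S=\sum_{i\in S}\bar z_i\bar z_i^\top,\qquad K_S(w,w')=\bar z^\top G_S^{-1}\bar z'.$$

Let $\tilde r_S(w)\in\mathbb R^2$ be the prediction errors at $w$ of the two regressions fitted on $S$. Dividing each coordinate by its $\sqrt{\mathrm{RSS}_S/n}$ gives an affine map $r_S$, with linear part $\ell_S$. Define $\hat\rho_S$ and $W_S$ from $r_S$ as above. For vectors in $\mathbb R^2$, put

$$f\wedge g=f^xg^y-f^yg^x,\qquad f\circ g=f^xg^x-f^yg^y .$$

**Lemma 2.** *Let $S$ be a nondegenerate sample of split rows $w_i=a_i+b_i$. For any vector $a_0$, the vectors $\varphi_i=\ell_S(a_i-a_0)$ satisfy*

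$$\sum_i\varphi_i\wedge r_S(w_i)=n\hat\rho_S,\qquad \sum_i\varphi_i\circ r_S(w_i)=n.\tag{2}$$

*Proof.* Both $\varphi_i^x-r_S^x(w_i)$ and $\varphi_i^y$ are affine functions of $Z_i$. They are therefore orthogonal to both residual vectors. □

The first identity will become Stein's identity, and the second will determine the variance. Both involve the unobserved $a_i$. To control these, we show that a regular sample rarely meets an irregular new row. Set

$$p=100,\qquad \tau=tn^{2/p}=Ln^{-0.43},\qquad U=un^{1/p}=Ln^{0.012},\qquad q_0=\gamma/\kappa .$$

Call a sample *$\lambda$-good* if it is nondegenerate and satisfies (1) with $\lambda\tau,\lambda U$ in place of $t,u$. A set $O$ of further rows *$\lambda$-fits* a sample $T$ if, for all $i,j\in O$ and $l\in T$,

$$|K_T(w_i,w_j)-q_0\delta_{ij}|\le\lambda\tau,\qquad |K_T(w_i,w_l)|\le\lambda\tau,\qquad |r_T(w_i)|_\infty\le\lambda U .$$

**Lemma 3.** *There is $C_0\ge1$ such that the following hold for each fixed $\lambda\ge1$ and all large $n$.*

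*(a) Let $S=T\sqcup O$ with $|O|\le6$. Each of the statements "$S$ is $\lambda$-good" and "$T$ is $\lambda$-good and $O$ $\lambda$-fits $T$" implies the other with $C_0\lambda$ in place of $\lambda$.*

*(b) Let $O_1,O_2,O_3\subset S$ be disjoint sets of at most two rows. If every $S\setminus O_m$ is $\lambda$-good, then $S$ is $C_0^2\lambda$-good.*

*Proof.* Let $H$ be the hat matrix of $S$, and let $Q=(K_T(w_i,w_j))_{i,j\in O}$. The Woodbury formula gives, for $l,l'\in T$ and for either response,

$$\begin{aligned}
I+Q&=(I-H_{OO})^{-1}, & \tilde r_T(O)&=(I+Q)\tilde r_S(O),\\
K_T(O,w_l)&=(I+Q)H_{Ol}, & \tilde r_T(w_l)&=\tilde r_S(w_l)+H_{lO}\tilde r_T(O),\\
K_T(w_l,w_{l'})&=H_{ll'}+H_{lO}(I+Q)H_{Ol'},\quad & \mathrm{RSS}_S&=\mathrm{RSS}_T+\tilde r_T(O)^\top\tilde r_S(O).
\end{aligned}\tag{3}$$

Under either statement in (a), both Gram matrices are invertible and $I+Q=\kappa^{-1}I+O(\lambda\tau)$. The entries indexed by $T$ then change by $O(\lambda^2\tau^2)$, the scaled residuals on $T$ by $O(\lambda^2\tau U)$, and each RSS by a factor $1+O(\lambda^2U^2/n)$. The remaining bounds can be read from (3) in either direction.

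For (b), put $O=O_1\cup O_2\cup O_3$ and $T=S\setminus O$. Each condition in the definition of fitting involves at most two rows of $O$, and any two lie in a common $S\setminus O_m$. Apply (a) twice. □

From now on, *good* means $2C_0$-good, and a row *fits* $T$ if it $2C_0^4$-fits $T$. Put $\lambda_*=2C_0^9$. For good $T$, let $\pi(T)$ be the probability that an independent row does not fit $T$.

**Lemma 4.** *Let $T$ be a random sample with $n-1\le|T|\le n+1$.*

*(a) $\mathbb E[1_{\{T\text{ good}\}}\pi(T)^2]\le Cn^{-2}$, and hence $\mathbb E[1_{\{T\text{ good}\}}\pi(T)]\le Cn^{-1}$.*

*(b) Let $O$ consist of at most three independent new rows. The probability that $T$ is good, each row of $O$ fits $T$, and $T\cup O$ is not $\lambda_*$-good is at most $Cn^{-2}$. For $|O|=1$ this event is empty.*

*Proof.* (a) In a sample $S$ of $|T|+2$ rows, call a pair an *edge* if its complement is good and neither of its rows fits that complement.

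Three disjoint edges would make $S$ $2C_0^3$-good by Lemma 3(b). Their rows would then fit the respective complements by Lemma 3(a), a contradiction. Three edges through one row $i$ give the same contradiction in $S\setminus\{i\}$. So all degrees are at most two, and a maximal matching covers at most four rows. There are therefore at most eight edges.

By exchangeability, a given pair is an edge with probability at most $8/\binom{|S|}{2}$. This probability is the expectation in (a).

(b) The case $|O|=1$ is Lemma 3(a). Suppose $|O|=2$, $T$ is good, and both rows fit. Deleting either of them from $S=T\cup O$ leaves a $2C_0^5$-good sample. If a third row of $S$ had this property, $S$ would be $2C_0^7$-good. So a sample that is not $2C_0^7$-good contains at most one such pair, and exchangeability gives the bound. For $|O|=3$, apply this to the three pairs and use Lemma 3(a) twice. □

Stein's method cannot be applied to the indicator of the guard, so we replace it by a weight that varies slowly. Define

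$$\Phi_1(S)=\tau^{-p}\sum_{i,j}|H_{ij}-\gamma\delta_{ij}|^p,\qquad \Phi_2(S)=U^{-p}\sum_i\big((r_i^x)^p+(r_i^y)^p\big).$$

Let $\Phi=\Phi_1+\Phi_2$ and $\chi=\min\{1,(4-\Phi)_+\}$, with $\chi=0$ for degenerate samples. The guard implies $\chi=1$, and a sample with $\chi>0$ is 2-good.

**Lemma 5.** *Let $T$ be as in Lemma 4, let $w$ be an independent row, and put $S=T\cup\{w\}$. Then*

$$\mathbb E|\chi(S)-\chi(T)|\le Cn^{-1/2}.\tag{4}$$

*Suppose also that $(T,w')$ has the same law as $(T,w)$. Let $\mathcal F$ be the event that $T$ is good and both $w$ and $w'$ fit $T$. Then*

$$\mathbb E\big[1_{\mathcal F}\,|\chi(S)-\chi(T)|\,(|r_T(w)|+|r_T(w')|)^2\big]\le Cn^{-0.506}.\tag{5}$$

*Proof.* If $\chi(S)\ne\chi(T)$ and $S$ is not $\lambda_*$-good, then $T$ is good and $w$ does not fit it. This has probability $O(1/n)$ and is excluded by $\mathcal F$.

So fix a $\lambda_*$-good $S$. By exchangeability, we may take $T=S\setminus\{j\}$ with $j$ uniform. Since $\chi$ is Lipschitz in $\Phi$ and vanishes for $\Phi\ge4$,

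$$|\chi(S)-\chi(T)|\le C\,\frac{|\Phi(S)-\Phi(T)|}{1+\Phi(S)} .$$

Consider $\Phi_1$. The terms in row and column $j$ contribute at most $2\Phi_1(S)/|S|$ on average. Every other entry changes by $H_{ij}H_{jl}/(1-H_{jj})$, and $\sum_j|H_{ij}H_{jl}|\le1$. By Hölder's inequality, the average absolute change is at most

$$\frac{C\Phi_1}{n}+\frac{C}{n\tau}\sum_{i,l}\Big(\frac{|H_{il}-\gamma\delta_{il}|}{\tau}\Big)^{p-1}+Cn^2\tau^p\le\frac{C(1+\Phi_1)}{nt},$$

where $\Phi_1=\Phi_1(S)$.

Consider $\Phi_2$, one response at a time. Before rescaling, $r_i$ becomes $r_i+H_{ij}r_j/(1-H_{jj})$. The first-order change in $\Phi_2$ is $p\,g_jr_j/(1-H_{jj})$, where

$$g_j=U^{-p}\sum_{i\ne j}H_{ij}r_i^{p-1}.$$

The off-diagonal part of $H$ has operator norm at most one. Hence

$$\sum_jg_j^2\le U^{-2p}\sum_ir_i^{2p-2}\le CU^{-2}\Phi_2(S).$$

The deleted term, the Taylor remainder, and the rescaling contribute on average at most $C(1+\Phi_2(S))(n^{-1}+\tau^2n^{2/p}+U^2/n)$.

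Together these bounds give, on the event that $S$ is $\lambda_*$-good,

$$|\chi(S)-\chi(T)|\le V|r_S(w)|+\Delta,\qquad \mathbb EV^2\le\frac{C}{nU^2},\qquad \mathbb E\Delta\le Cn^{-0.55}.$$

Since $|r_S(w)|\le CU$, this proves (4).

For (5), note that $1+\Phi_2(S)$ and $1+\Phi_2(T)$ are comparable on this event, by Minkowski's inequality. Thus $\chi(S)\neq\chi(T)$ forces $\Phi_2(T)\le C$. Exchangeability and the power mean inequality give

$$\mathbb E\big[|r_T(w)|^6;\ T\text{ good},\ \Phi_2(T)\le C,\ w\text{ fits}\big]\le C'\,\mathbb E\big[|r_S(w)|^6;\ \Phi_2(S)\le C'\big]\le C''u^6,$$

and the same holds for $w'$. By the Cauchy–Schwarz inequality and $|r_S(w)|\le|r_T(w)|$, the left side of (5) is at most

$$\frac{Cu^3}{U\sqrt n}+CU^2n^{-0.55}\le Cn^{-0.506}.\qquad\square$$

We can now transfer algebraic facts about a sample to moments of a new row. For good $T$ of size $n-1$, let $\mathbb E^{\rm fit}$ denote integration over an independent row $w$, restricted to the event that $w$ fits $T$. Put $e=r_T(w)$ and

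$$m_T=\mathbb E^{\rm fit}\big(e^x,\ e^y,\ (e^x)^2-\kappa^{-2},\ (e^y)^2-\kappa^{-2}\big),\qquad M_T=\mathbb E^{\rm fit}\big[G_T^{-1/2}\bar z\bar z^\top G_T^{-1/2}\big].$$

**Lemma 6.** $\mathbb E[\chi(T)|m_T|]\le Cn^{-0.19}$ *and* $\mathbb E[\chi(T)\|M_T\|]\le Cn^{-0.57}$.

*Proof.* Write the square of a coordinate of $m_T$ as an integral over two independent fitting rows, and let $S$ be $T$ together with these rows. The integrand is $O(U^4)$. By (4), we may replace $\chi(T)$ by $\chi(S)$ at cost $O(U^4n^{-1/2})$.

When $\chi(S)>0$, both rows fit automatically, and (3) gives $r_T(w_i)=r_S(w_i)/\kappa+O(\tau U)$. For either response, $\sum_{i\in S}r_i=0$ and $\sum_{i\in S}(r_i^2-1)=O(1)$. So the averages of $r_ir_j$ and of $(r_i^2-1)(r_j^2-1)$ over $i\ne j$ are $O(U^4/n)$. By exchangeability,

$$\mathbb E[\chi(T)|m_T|^2]\le C\tau U^4\le Cn^{-0.38}.$$

Next, $\operatorname{tr}M_T^3$ is the integral of $K_T(w_1,w_2)K_T(w_2,w_3)K_T(w_3,w_1)$ over three independent fitting rows. The integrand is bounded. By Lemma 4(b), we may assume at cost $O(n^{-2})$ that the enlarged sample $S$ is $\lambda_*$-good. Then (3) gives $K_T(w_i,w_j)=\kappa^{-2}H_{ij}+O(\tau^2)$ for $i\neq j$.

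Replacing $\chi(T)$ by $\chi(S)$ costs $O(\tau^3n^{-1/2})$. The sum of $H_{ij}H_{jl}H_{li}$ over distinct indices is the trace of the cube of the off-diagonal part of $H$, so its average is $O(n^{-2})$. Since $M_T$ is positive semidefinite,

$$\mathbb E[\chi(T)\|M_T\|^3]\le C\tau^4\le Cn^{-1.72}.$$

Hölder's inequality gives both claims. □

*Proof of Theorem 1.* Let $S$ be the observed sample, let $T_i=S\setminus\{i\}$, and let $a_0$ be an independent copy of $a$.

*Step 1: the hidden parts are bounded.* For good $T$, define

$$\mathcal A_T=\{a':P_b(a'+b\text{ does not fit }T)\le\tfrac13\},$$

and define $\mathcal B_T$ symmetrically. By Markov's inequality, their complements have probability at most $3\pi(T)$. Use the norm

$$\|v\|_T=|\ell_T(v)|/U+|G_T^{-1/2}(0,v_Z)| .$$

Call a row *bounded for $T$* if $|r_T(w)|=O(U)$ and $K_T(w,w)=O(1)$. Fitting rows are bounded, and two bounded rows are at distance $O(1)$.

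Suppose $\pi(T)\le1/10$. Any two points of $\mathcal A_T$ have a common $b'$ that completes both to fitting rows. Thus $\mathcal A_T$ has diameter $O(1)$, and likewise $\mathcal B_T$. Every $b'\in\mathcal B_T$ is completed to a fitting row by some point of $\mathcal A_T$. Hence all rows in $\mathcal A_T+\mathcal B_T$ are bounded.

By Lemma 4(a), outside an event of probability $O(1/n)$, the condition $\chi(S)>0$ implies the following:

- $a_0\in\mathcal A_S$;
- $\pi(T_i)\le1/10$ for every $i$;
- for every $i$, either $a_i\in\mathcal A_{T_i}$ or $b_i\in\mathcal B_{T_i}$.

The last item uses the independence of $a_i$ and $b_i$. Given $T_i$, both memberships fail with probability at most $9\pi(T_i)^2$, so a union bound over $i$ is affordable.

Under these conditions, $\|a_i-a_0\|_{T_i}=O(1)$ for every $i$. Indeed, a row that fits $S$ is bounded for $T_i$ by Lemma 3(a). Choosing a common $b'$ therefore shows that $a_0$ is within $O(1)$ of each point of $\mathcal A_{T_i}$. This settles the case $a_i\in\mathcal A_{T_i}$. If $b_i\in\mathcal B_{T_i}$, then $a'+b_i$ fits $T_i$ for some $a'\in\mathcal A_{T_i}$. So does $a_i+b_i$, whence $\|a_i-a'\|_{T_i}=O(1)$.

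*Step 2: reduction to one row.* Fix a row $w=a+b$ of $S$, and let $T$ be the other rows. Put

$$e=r_T(w),\qquad q=K_T(w,w),\qquad \psi=\ell_T(a-a_0),\qquad d=(0,(a-a_0)_Z)^\top G_T^{-1}\bar z .$$

Let $\Theta$ be the diagonal matrix with entries $\big(1+(e^x)^2/(n(1+q))\big)^{-1/2}$ and $\big(1+(e^y)^2/(n(1+q))\big)^{-1/2}$. The rank-one update of least squares gives

$$r_S(w)=\frac{\Theta e}{1+q},\qquad \varphi=\Theta\Big(\psi-\frac{d\,e}{1+q}\Big),\qquad W=\det\Theta\,\Big(W_T+\sqrt{\frac\kappa n}\,\frac{e^xe^y}{1+q}\Big).\tag{6}$$

The term containing $d$ cancels in the wedge product:

$$\varphi\wedge r_S(w)=\det\Theta\,\frac{\psi\wedge e}{1+q}.$$

Let $I$ be the indicator that $T$ is good, $\pi(T)\le1/10$, $a,a_0\in\mathcal A_T$, and $b\in\mathcal B_T$. By Lemma 4(a), $P(\chi(S)>0,\ I=0)=O(1/n)$.

Insert the corresponding indicator into every summand of (2). Each sum changes by $O(U^2)$ in $\chi(S)$-weighted mean absolute value. To see this, note that on the exceptional event of Step 1 both the original sum and the modified sum are $O(nU^2)$. Off that event, every omitted summand is $O(U^2)$ by (6).

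Let $F$ solve Stein's equation for a 1-Lipschitz $h$. By exchangeability,

$$\begin{aligned}
\mathbb E[\chi(S)WF(W)]&=\sqrt{\kappa n}\;\mathbb E[\chi(S)\,I\,(\varphi\wedge r_S(w))F(W)]+O(U^2/\sqrt n),\\
\mathbb E[\chi(S)F'(W)]&=\mathbb E[\chi(S)\,I\,(\varphi\circ r_S(w))F'(W)]+O(U^2/n).
\end{aligned}$$

Put $w'=a_0+b$, so that $\psi=e-r_T(w')$. When $I=1$, both products are at most $C(|e|+|r_T(w')|)^2\le CU^2$. Also, the event that $I=1$ and $\mathcal F$ fails has probability $O(1/n)$. So (5) lets us replace $\chi(S)$ by $\chi(T)$ on both right sides, at total cost $O(n^{-0.506}\sqrt n)=O(n^{-0.006})$.

When $I=1$, the entries of $\Theta$ are $1+O(U^2/n)$. The bounds on $F$, including the bound on $vF'(v)$, then give

$$F(W)=F(W_T)+\sqrt{\frac\kappa n}\,\frac{e^xe^y}{1+q}F'(W_T)+O(U^4/n),\qquad F'(W)=F'(W_T)+O(U^2/\sqrt n).$$

Let $\mathbb E_T$ be expectation given $T$ and $I=1$, and put $\chi^*=\chi(T)P(I=1\mid T)$. We obtain

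$$\mathbb E\big[\chi(S)(WF(W)-F'(W))\big]=\mathbb E\big[\chi^*\big(\sqrt{\kappa n}\,D_1F(W_T)+(D_2-D_3)F'(W_T)\big)\big]+O(n^{-0.006}),\tag{7}$$

where

$$D_1=\mathbb E_T\frac{\psi\wedge e}{1+q},\qquad D_2=\kappa\,\mathbb E_T\frac{(\psi\wedge e)e^xe^y}{(1+q)^2},\qquad D_3=\mathbb E_T\Big[\frac{\psi\circ e}{1+q}-\frac{d\,(e\circ e)}{(1+q)^2}\Big].$$

*Step 3: the bias.* Under $\mathbb E_T$, the vectors $a,a_0,b$ remain independent, and $a_0$ has the law of $a$. Write

$$e=\mu+f+g,\qquad G_T^{-1/2}\bar z=\zeta+\xi+\eta .$$

Here $\mu,\zeta$ are the means, $f,\xi$ are the centered contributions of $a$, and $g,\eta$ are those of $b$. By Step 1, $\mu,f,g$ are $O(U)$ and $\zeta,\xi,\eta$ are $O(1)$. Integrating out $a_0$ replaces $\psi$ by $f$.

Put $\nu=\|M_T\|+\pi(T)$ and

$$\delta=|\mu|+|\mathbb E_T(e^x)^2-\kappa^{-2}|+|\mathbb E_T(e^y)^2-\kappa^{-2}| .$$

As measures on rows, $\mathbb E_T$ and $\mathbb E^{\rm fit}$ differ by $O(\pi(T))$ in total variation, and both are carried by bounded rows. Lemmas 4 and 6 therefore give

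$$\mathbb E[\chi^*\nu]\le Cn^{-0.57},\qquad \mathbb E[\chi^*\delta]\le Cn^{-0.19}.\tag{8}$$

For the same reason, $|q-q_0|\le C\tau$ except with $\mathbb E_T$-probability $O(\nu)$, and

$$\big\|\zeta\zeta^\top+\mathbb E_T\xi\xi^\top+\mathbb E_T\eta\eta^\top\big\|\le C\nu.\tag{9}$$

Now $f\wedge e=f\wedge\mu+f\wedge g$ has mean zero, and

$$\frac1{1+q}=\kappa-\kappa^2(q-q_0)+O((q-q_0)^2).$$

In $q=|\zeta+\xi+\eta|^2$, only the term $2\xi\cdot\eta$ depends on both $a$ and $b$. Therefore

$$\mathbb E_T[(q-q_0)\,f\wedge g]=2\,\mathbb E_T[\xi f^x]\cdot\mathbb E_T[\eta g^y]-2\,\mathbb E_T[\xi f^y]\cdot\mathbb E_T[\eta g^x].$$

By (9), each of the four vectors on the right has length $O(U\sqrt\nu)$. It follows that $|D_1|\le C\big(U^2(\nu+\tau^2)+U\tau\delta\big)$. By (8),

$$\sqrt n\,\mathbb E[\chi^*|D_1|]\le Cn^{-0.04}.\tag{10}$$

*Step 4: the variance.* Let $A_x=\mathbb E_T(f^x)^2$ and $B_x=\mathbb E_T(g^x)^2$, and similarly for $y$. Write $\approx$ for equality up to $O\big(U^4(\tau+\sqrt\nu+\delta)\big)$. Since $f$ and $g$ are independent and centered,

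$$D_2\approx\kappa^3\,\mathbb E_T\big[(f\wedge g)(f^x+g^x)(f^y+g^y)\big]=\kappa^3(A_xB_y-A_yB_x).$$

Both $A_x+B_x$ and $A_y+B_y$ equal $\kappa^{-2}+O(U\delta)$. Hence $D_2\approx\kappa(A_x-A_y)$. On the other hand,

$$D_3\approx\kappa(A_x-A_y)-\kappa^2\,\mathbb E_T[d\,(e\circ e)].$$

To handle the last term, write $d=(\xi-\xi_0)\cdot(\zeta+\xi+\eta)$, where $\xi_0$ is the centered contribution of $a_0$. By (9), both $d-|\xi|^2$ and $q-|\xi|^2-|\eta|^2$ have $L^2$ norm $O(\sqrt\nu)$. By independence,

$$\operatorname{Var}_T|\xi|^2\le\operatorname{Var}_T\big(|\xi|^2+|\eta|^2\big)\le C(\tau^2+\nu).$$

So $d$ is within $O(\tau+\sqrt\nu)$ of a bounded constant in $L^2$. Since $|\mathbb E_T[e\circ e]|\le\delta$, we get $\mathbb E_T[d\,(e\circ e)]\approx0$. Thus $D_2\approx D_3$, and (8) yields

$$\mathbb E[\chi^*|D_2-D_3|]\le Cn^{-0.14}.\tag{11}$$

*Step 5: conclusion.* By (7), (10), (11), and Stein's equation,

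$$\big|\mathbb E[\chi(S)(h(W)-\mathbb Eh(N))]\big|\le Cn^{-0.006}\operatorname{Lip}(h)$$

for every Lipschitz $h$. Take $h(v)=(1-n^{0.003}\operatorname{dist}(v,J))_+$. Since $\chi=1$ under the guard and $0\le\chi\le1$,

$$P(\text{guard},\ W\in J)\le\mathbb E[\chi(S)h(W)]\le P(N\in J)+Cn^{-0.003}.\qquad\square$$

## 4 CAUSAL DISCOVERY BASED ON THE GUARDED TEST

Theorem 1 leads to Algorithm 1, which needs only two regressions and their hat matrix. Let $z_n$ satisfy $P(|N|\ge z_n)=\alpha-Cn^{-0.003}$, with $z_n=\infty$ if the right side is not positive.

**ALGORITHM 1: The guarded residual test**

**Input:** $n$ rows of $(x,y,Z)$, a constant $L$, and a critical value $z$.

1. Regress $x$ and $y$ on $(1,Z)$, and compute $H$, the scaled residuals, and $W$.
2. If the fit is degenerate or (1) fails, do not reject, and report that the guard failed.
3. Otherwise, reject d-separation if and only if $|W|\ge z$.

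**Corollary 1.** *Let $k\le(1-\varepsilon)n$. With $z=z_n$, Algorithm 1 has level $\alpha$ for d-separation at every sample size and in every linear SEM. With the ordinary normal critical value, its worst-case size is at most $\alpha+Cn^{-0.003}$.*

*Proof.* Apply Theorem 1 with $J=\{v:|v|\ge z\}$. □

To estimate a skeleton, fix for each pair of variables a family of candidate separators of size at most $(1-\varepsilon)n$. Keep an edge only if every candidate is rejected. A pair that is d-separated by some candidate is then joined with probability at most $\alpha$, however many candidates there are.

The theorem also applies to effect estimation. Suppose the graph is acyclic and the edge $x\to y$ has coefficient $\beta$. Suppose $Z$ satisfies the single-door criterion [17]: it contains no descendant of $y$, and it d-separates $x$ and $y$ once that edge is removed.

Let $W(\beta')$ be the statistic computed from $(x,y-\beta'x,Z)$. Report the set $\{\beta':|W(\beta')|<z_n\}$ if the guard holds for every $\beta'$, and report the whole line otherwise. For large $n$, the first set is the textbook least squares interval, with a multiplier tending to the normal quantile.

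**Corollary 2.** *For $k\le(1-\varepsilon)n$, the reported set contains $\beta$ with probability at least $1-\alpha$, whatever the noises and hidden variables are.*

*Proof.* Removing the edge leaves $x$ and $Z$ unchanged and turns $y$ into $y-\beta x$. Apply Corollary 1 to the resulting SEM. □

## 5 PERFORMANCE EVALUATION

The evaluation here is analytical, and no simulations are reported.

### 5.1 Large Conditioning Sets without the Guard

The residual check cannot be omitted even for $k=0$. If $x$ and $y$ are independent Bernoulli variables with mean $\sqrt{0.1/n}$, then $W$ converges to a standardized Poisson variable with parameter $0.1$. A nominal 5% test has limiting size $1-e^{-0.1}>9\%$. Omitting the hat-matrix check is much more serious.

**Theorem 2.** *There are $c>0$ and acyclic linear SEMs with bounded noises and $k=2\lfloor n/20\rfloor$, in which no path joins $x$ and $y$, such that*

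$$P\big(\hat\rho>c\ \text{ and }\ \max_i|r_i|_\infty<\log^3n\big)\to1 .$$

*Proof.* We first treat a limiting law. Let $x,y$ be independent Poisson variables with mean one. Given these, let $Z_1\sim N(0,xI_{k/2})$ and $Z_2\sim N(0,yI_{k/2})$ be independent. Let $\mathbf Z$ be the data matrix of $(Z_1,Z_2)$, and let $P$ project onto its columns. The following assertions hold with probability tending to one.

All $x_i,y_i$ are at most $\log n$. More than $0.13n$ rows have $x=y=1$, and their $Z$-parts are standard Gaussian. Hence the inverse Gram matrix has norm $O(1/n)$, even after any one row is deleted.

Let $t_1,t_2$ be the traces of the two diagonal blocks of $(\mathbf Z^\top\mathbf Z)^{-1}$. They lie in a fixed compact subset of $(0,\infty)$. For the lower bound, each diagonal entry of the inverse is at least the reciprocal of the corresponding Gram entry. Deleting a row changes these traces by $O(1/n)$. Concentration of Gaussian quadratic forms now gives, uniformly in $i$,

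$$1-P_{ii}=\frac1{1+t_1x_i+t_2y_i}+o(1).$$

Given $\mathbf x$ and $\mathbf y$, the law of $\mathbf Z$ is invariant under sign changes of its rows. So for $\mathbf u,\mathbf v\in\{\mathbf 1,\mathbf x,\mathbf y\}$, the sum $\sum_{i\ne j}P_{ij}u_iv_j$ has conditional second moment $O(n\log^4n)$. Thus

$$\frac1n\mathbf u^\top(I-P)\mathbf v=\frac1n\sum_i\frac{u_iv_i}{1+t_1x_i+t_2y_i}+o(1).$$

Apply the law of large numbers uniformly in $(t_1,t_2)$, and then remove the intercept. Up to $o(1)$, $\hat\rho$ is the correlation of $x$ and $y$ under their law reweighted by

$$\frac1{1+t_1x+t_2y}=\int_0^\infty e^{-s}e^{-st_1x}e^{-st_2y}\,ds .$$

The reweighted law is a mixture over $s$ of independent Poisson pairs with means $e^{-st_1}$ and $e^{-st_2}$. Both means strictly decrease in $s$, so the correlation is positive. By compactness it is bounded away from zero.

The same sign symmetry and Hoeffding's inequality bound all entries of $(I-P)\mathbf u$ by $O(\log^2n)$. The fitted intercepts are bounded and each RSS has order $n$, which gives the residual bound.

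It remains to approximate this law by linear SEMs. Take $m$ independent hidden Bernoulli variables $c_j$ with mean $1/m$. Put $x=\sum_jc_j$ and $Z_1=\sum_jc_jg_j$, where the fixed vectors $g_j$ have empirical law tending to $N(0,I)$. Build $(y,Z_2)$ in the same way from other hidden variables. For fixed $n$, characteristic functions show that the sample converges in law to the one above as $m\to\infty$. The statistics are almost surely continuous at the limit, so a sufficiently large $m=m(n)$ works. □

### 5.2 The Cost of the Guard

Call a family of linear SEMs *regular* if $w$ has nonsingular covariance and the standardized noises have uniformly bounded densities and uniformly bounded moments of each order. Gaussian, uniform, Laplace, exponential, and fixed lognormal noises qualify. The graph, the coefficients, and the number of hidden variables are otherwise unrestricted, and d-separation is not assumed.

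**Theorem 3.** *In a regular family with $k\le(1-\varepsilon)n$, the guard holds with probability tending to one, uniformly. It does so simultaneously for all pairs $(x,y-\beta'x)$.*

*Proof.* Write $X\prec Y$ if, for all $\delta,D>0$, the bound $|X|\le n^\delta Y$ fails with probability $O(n^{-D})$. Center and whiten $w$ so that its last $k$ coordinates whiten $Z$. It is then the image of the standardized noises under a matrix with orthonormal rows.

Rosenthal's inequality and the moment inequality for quadratic forms [4, Lemma B.26] give, for fixed $\theta$ and $A$,

$$\theta\cdot w\prec|\theta|,\qquad w^\top Aw-\operatorname{tr}A\prec\|A\|_F .$$

In particular $|w|^2\prec n$. By the matrix Chernoff inequality [21], the data matrix $\mathbf W$ satisfies $\|\mathbf W\|\prec\sqrt n$.

We next bound the least singular value $\sigma$ of $[\mathbf 1,\mathbf W]$, with up to two rows deleted. A unit linear combination of independent variables with densities at most $K$ has density at most $\sqrt2K$ [18]. So for a fixed unit vector $\theta$ and a fixed real $c$,

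$$P\big(\|\mathbf W\theta+c\mathbf 1\|\le3s\sqrt n\big)\le(Cs)^{n-2}.$$

On the event $\|\mathbf W\|\le n^{1/2+\delta}$, only $|c|\le3n^\delta$ matters. A net of mesh $sn^{-\delta}$ in $(\theta,c)$ needs at most $(Cn^{2\delta}/s)^{k+3}$ points. With $s=n^{-4\delta/\varepsilon}$, a union bound shows that $\|\mathbf W\theta+c\mathbf 1\|\ge s\sqrt n$ for all unit $\theta$ and all $c$, except with exponentially small probability. Together with the bound on $\|\mathbf W\|$, this gives $1/\sigma\prec n^{-1/2}$.

For $i\ne j$ and $T=S\setminus\{i,j\}$, formula (3) gives

$$|H_{ij}|\le|K_T(w_i,w_j)|\prec|G_T^{-1}\bar z_j|\prec n^{-1/2}.$$

For the diagonal, $K_{T_i}(w_i,w_i)-\operatorname{tr}G_S^{-1}\prec n^{-1/2}$, because deleting a row changes the trace by at most $\sigma^{-2}$. All $H_{ii}$ therefore agree to this accuracy, and their mean is $\gamma$.

Finally, fit on $T_i$. The prediction errors of all linear combinations of the two responses have the form $\theta\cdot(1,w)$, with $\theta$ in a two-dimensional space independent of row $i$. Uniformly on that space, $\theta\cdot(1,w_i)\prec|\theta|$, while $\mathrm{RSS}_{T_i}\ge\sigma^2|\theta|^2$. Adding row $i$ can only shrink its scaled residual. So all scaled residuals are $\prec1$. □

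**Corollary 3.** *Uniformly over nondegenerate Gaussian models with $k\le(1-\varepsilon)n$, the power of Algorithm 1 with $z=z_n$ differs by $o(1)$ from that of the exact level-$\alpha$ partial correlation test. The latter is uniformly most powerful unbiased [14].*

*Proof.* By Theorem 3, the guard may be ignored. Both tests then reject for large $|W|$, and their critical values have the same limit. The law of $W$ depends only on $n-k$ and the partial correlation $\rho$ [10]. Along any subsequence on which $\rho\sqrt{n-k}\to\mu\in[-\infty,\infty]$, it converges to $N(\mu,1)$ or escapes to infinity. In either case the two powers have the same limit. □

### 5.3 Why the Null Hypothesis Is d-Separation

One might hope to extend Theorem 1 to every linear SEM in which $x\perp\!\!\!\perp y\mid Z$. This is impossible. The argument adapts the idea of Reference [19] that the fine digits of $Z$ can encode other variables.

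**Theorem 4.** *Let $k\ge1$. Suppose a test rejects with probability at most $\alpha$ in every linear SEM with $x\perp\!\!\!\perp y\mid Z$. Then it rejects with probability at most $\alpha$ in every linear SEM in which the noises and $w$ have densities.*

*Proof.* Write $w=Ms$ with $m$ noises, where $M$ has full row rank. Completing $M$ to an invertible matrix shows that the law of $w$ is continuous in $M$ in total variation. We may therefore assume that the row of $M$ defining some $z\in Z$ has no zero entry.

Draw $R$ independent values of each noise, and replace its law by the resulting empirical law. This gives another linear SEM. Almost surely, different choices of noise values give different values of $z$. Hence $Z$ determines $x$ and $y$, and CI holds.

Averaged over the draws, a sample of size $n$ from this model is within total variation $mn^2/R$ of a sample from the original model. Indeed, the two can be coupled to agree unless some value is selected twice. Let $R\to\infty$. □

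## 6 CONCLUSION

Reference [24] suggested that two regressions and one simple test should suffice for separation in linear non-Gaussian models. We have proved a uniform form of this principle. Two checks on the fitted regressions make the classical residual correlation test valid in every linear SEM, with conditioning sets as large as $(1-\varepsilon)n$ and no asymptotic loss of Gaussian power. Neither check can be dropped, and the null hypothesis cannot be enlarged to CI.

The result has three limitations. The exponents and constants are not optimized, so the correction that gives level $\alpha$ at every sample size is of theoretical rather than numerical use. The test abstains when the guard fails. It is also not designed to detect residuals that are dependent but uncorrelated, which the kernel statistic in ReCIT targets. An analogous theorem for such statistics is not proved here.
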